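# The Non-Adaptive Complexity of Approximating the Distance to Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Parnas, Ron and Rubinfeld approximate the distance of a function $f:[n]\to\mathbb R$ to monotonicity, within a factor of 2, by sampling paths in an *index-value tree* whose shape depends on the answers to earlier queries. We ask how accurate such a tree can be made, and at what cost, when all queries must be fixed in advance.

We show that for every fixed $\tau$, a non-adaptive algorithm can approximate the distance within a factor of $1-\tau$ and an additive error $\delta$ using $(\log n/\delta)^{O(\log(1/\tau))}$ queries. The exponent matches a lower bound of Newman and Varma up to a constant factor. In particular, the non-adaptive query complexity of estimating the length of the longest increasing subsequence within $\delta n$ is $(\log n)^{\Theta(\log(1/\delta))}$ for every small fixed $\delta$. To our knowledge, no polylogarithmic upper bound was known, with any exponent.

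The proof first approximates the longest increasing subsequence by a tree of maxima and sums. It then shows that any such tree, however deep, can be evaluated approximately by solving $O(\log(1/\tau))$ *linear* recursions, each of which can be estimated from a few random paths.

## 1 Introduction

A distance approximation algorithm estimates the fraction of an object that must be changed for it to have a given property. The notion was formalized by Parnas, Ron and Rubinfeld [PRR04], whose main example is monotonicity of functions $f:[n]\to\mathbb R$. Here the distance is $\epsilon_{\rm mon}(f)=1-\mathrm{lis}(f)/n$, where $\mathrm{lis}(f)$ is the length of a longest non-decreasing subsequence.

Standard testing of monotonicity needs no adaptivity. For a fixed distance parameter, a suitably biased sample of $O(\log n)$ positions suffices [EKK+00], and adaptive testers do no better [Fis04]. The authors of [PRR04] observe that a biased sample may misrepresent the distance, and they take a different route. Their index-value tree splits the surviving indices at an approximate median index and an approximate median value, discards the indices on which the two splits disagree, and recurses. Each split determines where the next queries go, and the result is a factor-2 approximation.

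This construction suggests the following question. *If the index intervals of the tree must be chosen before any value of $f$ is seen, can the tree still capture the distance, even to within a factor close to 1? If so, how many nested rounds of path sampling are needed to read the distance from it?*

We show that such a tree exists, and that a constant number of rounds buys each additional bit of accuracy.

### 1.1 Our Results

**A non-adaptive algorithm.** Our main theorem is the following.

**Theorem 1** *There is a non-adaptive algorithm that, given $0<\tau,\delta\le 1/2$ and query access to $f:[n]\to\mathbb R$, outputs $\hat\epsilon$ such that with probability at least $2/3$,*
$$(1-\tau)\,\epsilon_{\rm mon}(f)-\delta\ \le\ \hat\epsilon\ \le\ \epsilon_{\rm mon}(f).$$
*Its query complexity and running time are*
$$2^{O(\tau^{-1}\log^2(1/\tau))}\cdot\left(\frac{\log n}{\delta}\right)^{O(\log(1/\tau))}.$$

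Taking $\delta=\tau\epsilon_2$ gives a non-adaptive $(\epsilon_1,\epsilon_2)$-tolerant tester whenever $\epsilon_1\le(1-2\tau)\epsilon_2$.

**Optimality of the exponent.** Together with the lower bound of Newman and Varma [NV21], Theorem 1 determines the complexity of additive approximation.

**Theorem 2** *For every sufficiently small fixed $\delta>0$, the non-adaptive query complexity of estimating $\epsilon_{\rm mon}(f)$ within $\pm\delta$, or equivalently $\mathrm{lis}(f)$ within $\pm\delta n$, is $(\log n)^{\Theta(\log(1/\delta))}$.*

We do not determine the constant in the exponent. We also make no claim that the factor depending only on $\tau$ in Theorem 1 is optimal.

### 1.2 Techniques

**A tree with oblivious intervals.** Each node of our tree is a box, the product of an index interval and a value interval. Its children are the cells of a grid whose columns have equal width and whose rows are cut at the values of random positions. The value of a node is the largest total value of its children along a monotone staircase.

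This overestimates $\mathrm{lis}(f)$, because the tree ignores a violation between two cells in the same row or column. We show that nearly all of the distance is certified by violations whose index gap and value gap have the same order of magnitude. When the widths of the grids are chosen at random, the tree ignores few of these.

**Replacing maxima by linear recursions.** Sampling separately at each of the $\Theta(\log n)$ levels would be too expensive. A linear recursion, in contrast, is an average over paths, so one round of sampling estimates it across all levels at once.

We maintain an upper bound on the value of every node, together with a bound on its error. Using the upper bound we fix one staircase at each node, and solve a linear recursion that measures how much slack lies along these staircases. Where there is much slack, the upper bound can be lowered. Where there is little, its error was already smaller than assumed. In both cases the error guarantee improves by a factor of $5/6$, independently of the depth and degree of the tree (Lemma 7). This step uses nothing about monotonicity.

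### 1.3 Related Work

**Adaptive algorithms.** Ailon, Chazelle, Comandur and Liu [ACCL07] obtain any factor above 2 with nearly optimal complexity. Saks and Seshadhri [SS17] were the first to go below 2. They achieve additive error $\delta$ in time $(1/\delta)^{O(1/\delta)}(\log n)^{O(1)}$, and a factor $1+\tau$ in time $(1/(\tau\epsilon_{\rm mon}(f)))^{O(1/\tau)}(\log n)^{O(1)}$. Their algorithm is adaptive. Splitters, chains of boxes in a grid, and repeated boosting of an approximation all appear in their work. Their boosting uses on the order of $1/\delta$ levels, where ours uses $O(\log(1/\delta))$.

**Non-adaptive algorithms.** For functions with $r$ distinct values, Newman and Varma [NV21] achieve additive error $\delta$ with $\tilde O(r/\delta^3)$ queries. For general functions with $\mathrm{lis}(f)\ge\lambda n$, there are multiplicative approximations of $\mathrm{lis}(f)$. Factors $O(1/\lambda^3)$ [RSSS19] and $O(1/\lambda)$ [NV21] are achievable with $\tilde O(\sqrt n\,\mathrm{poly}(1/\lambda))$ queries. For $\lambda=o(1)$, a factor $1/\lambda^{o(1)}$ is achievable with $n^{o(1)}/\lambda$ queries [ANSS22]. The lower bound of [NV21] builds on the bounds for finding monotone patterns in [BCLW19].

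**Ideas from elsewhere.** Relaxing a distance along a tree and evaluating the tree by sampling is the approach of [AKO10] to edit distance. Randomly shifted dissections are familiar from [Aro98]. Lemma 1 uses the relation between displacements and inversions studied in [DG77], and Lemma 2 uses Fulkerson's reduction from chain covers to matchings [Ful56].

Lemma 7 is related to policy iteration [How60], and to the analysis of Newton's method for monotone systems, which also gains bits at a steady rate in a weighted norm [EKL10]. Chen and Goldberg [CG18] show that optimal stopping, a closely related recursion, can be solved within $\delta$ by $O(1/\delta)$ nested expectations regardless of the horizon.

### 1.4 Organization

- **Section 2:** Definitions and the known lower bound.
- **Section 3:** The index-value tree and its relation to the distance.
- **Section 4:** A framework for evaluating trees of maxima and sums.
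- **Section 5:** The algorithm and the proofs of Theorems 1 and 2.

## 2 Definition of the Problem

An algorithm is *non-adaptive* if the set of positions it queries depends only on its parameters and coin tosses. Arithmetic operations and comparisons have unit cost. Logarithms are to base 2, and $n\ge2$.

Our algorithm only compares values of $f$. We break ties by position, which does not change the distance, and so we assume that all values are distinct. Let
$$\mathrm{err}(f)=n-\mathrm{lis}(f)=n\,\epsilon_{\rm mon}(f).$$
A *violation* is a pair $(x,y)$ with $x<y$ and $f(x)>f(y)$. A set of indices is *increasing* if it contains no violation. The *rank* of $x$ is $|\{z:f(z)\le f(x)\}|$.

Apart from König's theorem and Hoeffding's inequality, we use one result without proof. It is needed only for the lower bound in Theorem 2.

**Theorem 3 ([NV21, Theorem 1.1])** *For every fixed $\delta\in(0,1)$, a non-adaptive algorithm that estimates $\mathrm{lis}(f)$ within $\pm\delta n$ with probability at least $2/3$ must make $(\log n)^{\Omega(\log(1/\delta))}$ queries.*

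Throughout the paper we set
$$K=\lceil192/\tau\rceil,\qquad \ell=\lceil K(3\log K+1)\rceil,\qquad B=2^{\ell}.$$

## 3 An Index-Value Tree with Oblivious Intervals

We first identify the violations that the tree must detect. We then define the tree and show that it detects most of them.

### 3.1 Regular Violations

**Definition 1 (Regular Violations)** *For a violation $(x,y)$, let $Z(x,y)=\{z\in[n]: f(y)\le f(z)<f(x)\}$. The violation is* regular *if there is an integer $1\le D<n$ such that:*

1. $D/2\le y-x\le KD$;
2. $|Z(x,y)|\le KD$;
3. *at least $D/2$ members of $Z(x,y)$ lie within distance $KD$ of $x$.*

For $X\subseteq[n]$, let $\mathrm{span}(X)$ be the size of the smallest integer interval containing $X$, plus the size of the smallest integer interval containing the ranks of its members. Set $\mathrm{span}(\emptyset)=0$.

**Lemma 1** *If $X\subseteq[n]$ contains no regular violation, then it has an increasing subset $S$ with*
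$$|X\setminus S|\le\frac9K\big(\mathrm{span}(X)-2|S|\big).$$

**Proof:** We use induction on $|X|$. If $X$ is increasing, take $S=X$ and note that $\mathrm{span}(X)\ge2|X|$.

Otherwise write $X=\{x_1<\dots<x_p\}$, and let $f(x_j)$ be the $\pi(j)$'th smallest value on $X$. Let $D=\max_j|\pi(j)-j|\ge1$, and let $i$ attain the maximum. By the choice of $D$,
$$j'-j\ge2D\quad\Longrightarrow\quad\pi(j')>\pi(j).\tag{1}$$
Let $W=\{x_j:|j-i|\le2D\}$. We claim that $\mathrm{span}(W)>KD$.

Suppose not. If $\pi(i)=i+D$, then at least $D$ indices $j>i$ have $\pi(j)<\pi(i)$. If $\pi(i)=i-D$, then at least $D$ indices $j<i$ have $\pi(j)>\pi(i)$. In either case, at most $\lceil D/2\rceil-1$ of these indices have $|j-i|<D/2$, and at most as many have $|\pi(j)-\pi(i)|<D/2$. Hence one of them satisfies
$$|j-i|\ge D/2\qquad\text{and}\qquad|\pi(j)-\pi(i)|\ge D/2 .$$

Let $(x,y)$ be the violation formed by $x_i$ and $x_j$. By (1), both ends lie in $W$. Since $|Z(x,y)|$ is the difference of their ranks, Items 1 and 2 of Definition 1 hold. Next, both $\pi(i)$ and $\pi(j)$ lie in $[i-D,i+D]$. So every $x_l\in Z(x,y)$ has $|\pi(l)-i|\le D$, and therefore belongs to $W$. There are $|\pi(j)-\pi(i)|\ge D/2$ such points, which gives Item 3. The violation is thus regular, a contradiction.

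Now let $X_-=\{x_j:j<i-4D\}$ and $X_+=\{x_j:j>i+4D\}$. By (1), the sets $X_-,W,X_+$ appear in this order both by position and by value. Hence
$$\mathrm{span}(X_-)+\mathrm{span}(X_+)\le\mathrm{span}(X)-KD.$$
Let $S$ be the union of the increasing subsets of $X_-$ and $X_+$ given by induction. It is increasing. At most $8D+1\le9D$ points of $X$ lie outside $X_-\cup X_+$, and so
$$|X\setminus S|\le9D+\frac9K\big(\mathrm{span}(X)-KD-2|S|\big)=\frac9K\big(\mathrm{span}(X)-2|S|\big).\qquad\blacksquare$$

A *linking* is a set $M$ of violations in which every index occurs at most once as a left end and at most once as a right end. Its pairs join the indices into exactly $n-|M|$ disjoint decreasing sequences, counting singletons. An increasing set meets each sequence at most once, so $|M|\le\mathrm{err}(f)$.

**Lemma 2** *There is a linking $M$ that consists of regular violations and has $|M|\ge(1-18/K)\,\mathrm{err}(f)$.*

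**Proof:** Consider the bipartite graph on two copies of $[n]$ whose edges are the regular violations, and let $M$ be a maximum matching. It is a linking. By König's theorem, some set of at most $|M|$ indices meets every regular violation. Apply Lemma 1 to the complement of this set. We get an increasing set $S$ with
$$n-|S|\le|M|+\frac{18}K(n-|S|).$$
The lemma follows because $n-|S|\ge\mathrm{err}(f)$. ■

### 3.2 Definition of the Tree

**Blocks.** Choose $r\in\{1,\dots,\ell\}$ uniformly. Let $s_0=1$, and let $s_j=2^rB^{j-1}$ for $j\ge1$. Let $H$ be the least integer with $s_{H-1}\ge n$. Then $2\le H\le\lceil\log n\rceil+1$ and $s_H\le B^2n$.

Choose $\xi\in\{0,\dots,s_{H-1}-1\}$ uniformly. The *block* of height $H$ is $\{1-\xi,\dots,s_H-\xi\}$, which contains $[n]$. Each block of height $j\ge1$ is divided into at most $B$ consecutive *sub-blocks* of size $s_{j-1}$. These are the blocks of height $j-1$.

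**Splitters.** Each block $I$ of positive height chooses one position uniformly from each of its sub-blocks. All these choices are independent. The chosen positions that lie in $[n]$ are the *splitters* of $I$. Neither the blocks nor the splitters depend on $f$.

**Nodes.** A node $v$ consists of a block $I(v)$ and an interval $J(v)$ of values. Its height $h(v)$ is the height of its block. It *contains* the index $x\in[n]$ if $x\in I(v)$ and $f(x)\in J(v)$. The root $v_0$ has the block of height $H$ and $J(v_0)=\mathbb R$.

If $h(v)\ge1$, cut $J(v)$ into *rows* at the values of the splitters of $I(v)$, assigning each cut value to the row below it. The children of $v$ are all pairs consisting of a sub-block of $I(v)$ and a row, including pairs that contain no index. The nodes of height 0 are the leaves.

The value intervals of the nodes with a given block $I$ partition $\mathbb R$. The cuts are at the values of the splitters of the larger blocks that contain $I$. Hence each block belongs to at most
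$$N=1+HB$$
nodes, and there are at most $2B^2nN$ nodes in all.

**Definition 2 (Staircases and Values)** *Two children of a node* conflict *if one of them has both a strictly earlier sub-block and a strictly higher row than the other. A* staircase *is a set of children with no conflict. For a leaf $v$, let $V(v)=1$ if $v$ contains an index and $V(v)=0$ otherwise. For an internal node $v$, let*
$$V(v)=\max_{A}\sum_{c\in A}V(c),$$
*where $A$ ranges over the staircases of $v$.*

### 3.3 The Tree and Monotonicity

A violation is *visible* if its ends lie in conflicting children of some node. That node is necessarily the lowest one containing both ends.

**Claim 3** *$V(v_0)$ is the largest size of a set of indices that contains no visible violation. Moreover, if $(x,y)$ and $(y,z)$ are visible, then so is $(x,z)$.*

**Proof:** A set of indices contained in an internal node has no visible violation exactly when the children it meets form a staircase and its part in each child has no visible violation. The first statement follows by induction.

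For the second, let $v$ be the lowest node containing $x$ and $z$. Since $v$ is a box, it also contains $y$. At least one of the pairs $(x,y)$ and $(y,z)$ is split between two children of $v$. That pair is visible, so its ends lie in different sub-blocks and different rows. The same then holds for $x$ and $z$. ■

**Lemma 4** *Every regular violation is visible with probability at least $1-6/K$.*

**Proof:** Let $(x,y)$ be regular with parameter $D$, and let $Z=Z(x,y)$. Let $j\ge1$ be the least integer with $s_j>D/K$. Then $j\le H-1$, and either $j=1$ or $s_{j-1}\le D/K$. We exclude four events in turn.

1. *$s_j<K^2D$.* In this case $\log s_j$ is one of the at most $3\log K+1$ integers between $\log(D/K)$ and $\log(K^2D)$. Since $\log s_j\equiv r\pmod\ell$, the probability is at most $(3\log K+1)/\ell\le1/K$. Fix an $r$ for which $s_j\ge K^2D$.

2. *The set $[x-KD,x+KD]\cap[n]$ is not inside one block of height $j$.* The shift $\xi$ is uniform modulo $s_j$, so the probability is at most $2KD/s_j\le2/K$. Fix a $\xi$ for which the set lies in one such block $I$.

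3. *A larger block containing $I$ has a splitter in $Z$.* The probability is at most $\sum_{i>j}|Z|/s_{i-1}\le2KD/s_j\le2/K$.

4. *The block $I$ has no splitter in $Z$.* If $j=1$ this is impossible, since $y\in Z$ is a splitter of $I$. Otherwise, since $|Z\cap I|\ge D/2$, the probability is at most $\exp(-D/(2s_{j-1}))\le e^{-K/2}\le1/K$.

Suppose none of these events occurs. Then $x$ and $y$ lie in a common node with block $I$, and in different rows of that node. They lie in different sub-blocks because $y-x\ge\max\{1,D/2\}\ge s_{j-1}$. ■

**Lemma 5** *We always have $V(v_0)\ge\mathrm{lis}(f)$. With probability at least $3/4$,*
$$V(v_0)\le\mathrm{lis}(f)+(\tau/2)\,\mathrm{err}(f).$$

**Proof:** The first statement is immediate from Claim 3.

Fix a linking $M$ as in Lemma 2, and let $M'$ be the set of its visible pairs. The linking $M'$ divides $[n]$ into $n-|M'|$ sequences. By Claim 3, any two members of one sequence form a visible violation. Therefore
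$$V(v_0)\le n-|M'|\le\mathrm{lis}(f)+\frac{18}K\,\mathrm{err}(f)+|M\setminus M'|.$$
By Lemma 4 and the bound $|M|\le\mathrm{err}(f)$, the non-negative variable $V(v_0)-\mathrm{lis}(f)$ has expectation at most $(24/K)\,\mathrm{err}(f)\le(\tau/8)\,\mathrm{err}(f)$. Markov's inequality completes the proof. ■

## 4 A Framework for Evaluating Trees: Weights and Majorants

In this section we consider an arbitrary finite rooted tree. Let $\mathrm{ch}(v)$ be the set of children of $v$. For a function $F$ on nodes and a set $A$ of nodes, write $F(A)=\sum_{c\in A}F(c)$.

Each leaf has a value $V(v)\ge0$. Each internal node has a non-empty family $\mathcal A(v)$ of subsets of $\mathrm{ch}(v)$, and its value is $V(v)=\max_{A\in\mathcal A(v)}V(A)$.

**Definition 3 (Weights and Majorants)** *A* weight *is a positive function $w$ with $w(v)\ge w(\mathrm{ch}(v))$ at every internal node. A* majorant *is a function $U$ that equals $V$ on the leaves and satisfies $U(v)\ge U(A)$ for all internal $v$ and all $A\in\mathcal A(v)$. It is* $\beta$-accurate *with respect to $w$ if $U\le V+\beta w$ at every node.*

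By induction, every majorant satisfies $U\ge V$.

**Definition 4 (Linear Recursions)** *A* linear recursion *defines a function $F$ on nodes by*
$$F(v)=\alpha(v)+\sum_{c\in\mathrm{ch}(v)}\gamma(v,c)F(c),$$
*where $\alpha(v)\ge0$ and $0\le\gamma(v,c)\le1$.*

### 4.1 Choosing the Weight

In our application there is a natural weight $m$, which is roughly the number of indices in a node. To obtain a multiplicative guarantee, we need a weight comparable to the loss $m-V$. One linear recursion provides it.

**Lemma 6** *Let $m$ be a weight with $m>V$ on the leaves, and let $Q=m-V$. For internal $v$, let $\kappa(v)=m(v)-\max_{A\in\mathcal A(v)}m(A)$. Define $P=Q$ on the leaves, and*
$$P(v)=\kappa(v)+\Big(1-\frac{\kappa(v)}{m(v)}\Big)P(\mathrm{ch}(v))$$
*at internal nodes. Then $P$ is a weight and $Q/2\le P\le2Q$.*

**Proof:** We have $0\le\kappa\le m$. By induction, $P\le m$ and $0\le Q\le m$. Hence
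$$P(v)-P(\mathrm{ch}(v))=\kappa(v)\Big(1-\frac{P(\mathrm{ch}(v))}{m(v)}\Big)\in[0,\kappa(v)],\tag{2}$$
and $P$ is a weight. We prove the two bounds by induction, using
$$Q(v)=\min_{A\in\mathcal A(v)}\big(m(v)-m(A)+Q(A)\big).$$

Let $A$ attain this minimum. Both $\kappa(v)$ and $P(\mathrm{ch}(v)\setminus A)$ are at most $m(v)-m(A)$. By (2),
$$P(v)\le2\big(m(v)-m(A)\big)+P(A)\le2Q(v).$$

For the lower bound, if $P(\mathrm{ch}(v))\ge m(v)/2$ then $P(v)\ge m(v)/2\ge Q(v)/2$. Otherwise (2) gives
$$P(v)\ge\kappa(v)/2+P(\mathrm{ch}(v))\ge\big(\kappa(v)+Q(\mathrm{ch}(v))\big)/2\ge Q(v)/2.\qquad\blacksquare$$

### 4.2 Improving a Majorant

Let $w$ be a weight, let $\beta>0$, and let $U$ be a $\beta$-accurate majorant. Put $\theta=\beta/2$. For each internal node $v$, let $A_v\in\mathcal A(v)$ maximize $U(A)-\theta w(A)$, with ties broken by a fixed rule. Define
$$\sigma(v)=U(v)-U(A_v)\ge0,\qquad q(v)=\frac{\theta w(v)}{\theta w(v)+\sigma(v)}.$$
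Let $R$ be given by the linear recursion
$$R(v)=(1-q(v))\,w(v)+q(v)\,R(A_v),\qquad R=0\text{ on the leaves}.\tag{3}$$

To interpret $R$, consider a random walk down the tree. At an internal node $v$ the walk is *charged* with probability $1-q(v)$, which grows with the slack $\sigma(v)$. If it is not charged, it moves to each $c\in A_v$ with probability $w(c)/w(v)$, and stops with the remaining probability. Then $R(v)/w(v)$ is the probability that a walk from $v$ is eventually charged. We lower $U$ wherever this probability exceeds one half.

**Lemma 7** *The function*
$$U'=U-\beta\cdot\max\{0,\ R-w/2\}$$
*is a $(5\beta/6)$-accurate majorant.*

**Proof:** By induction, $0\le R\le w$. So the function $g=U-U'$ vanishes on the leaves and satisfies
$$0\le g\le\theta w\qquad\text{and}\qquad g\ge\beta R-\theta w.\tag{4}$$

*Accuracy.* Let $e=U-V$. At an internal node we have two bounds: $e(v)\le\beta w(v)$, and
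$$e(v)\le U(v)-V(A_v)=\sigma(v)+e(A_v).$$
Average them with coefficients $1-q(v)$ and $q(v)$. Since $q(v)\sigma(v)=(1-q(v))\,\theta w(v)$, we get
$$e(v)\le\frac{3\beta}2(1-q(v))\,w(v)+q(v)\,e(A_v).$$
As $e=0$ on the leaves, comparison with (3) shows by induction that $e\le(3\beta/2)R$. By (4),
$$U'-V=e-g\le e-\beta R+\theta w\le\frac e3+\frac\beta2w\le\frac{5\beta}6w.$$

*The majorant property.* Fix an internal node $v$ and a set $A\in\mathcal A(v)$. If $g(v)=0$, then $U'(A)\le U(A)\le U(v)=U'(v)$.

Otherwise $R(v)>w(v)/2$ and $g(v)=\beta R(v)-\theta w(v)$. Multiplying (3) by $\theta w(v)+\sigma(v)$ and rearranging gives
$$\theta w(v)\big(R(v)-R(A_v)\big)=\sigma(v)\big(w(v)-R(v)\big)\le\sigma(v)\,w(v)/2.$$
That is,
$$\beta R(v)\le\sigma(v)+\beta R(A_v).\tag{5}$$
Now write
$$U'(A)=\big[U(A)-\theta w(A)\big]+\big[\theta w(A)-g(A)\big].$$
The first bracket is at most $U(A_v)-\theta w(A_v)$, by the choice of $A_v$. The function $\theta w-g$ is non-negative, so the second bracket is at most its sum over all children of $v$. That sum is at most $\theta w(v)-g(A_v)$. Using (4) and then (5), we conclude that
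$$\begin{aligned}U'(A)&\le U(A_v)+\theta w(v)-\big(\theta w(A_v)+g(A_v)\big)\\&\le U(v)-\sigma(v)+\theta w(v)-\beta R(A_v)\\&\le U(v)+\theta w(v)-\beta R(v)\ =\ U'(v).\qquad\blacksquare\end{aligned}$$

## 5 The Distance Approximation Algorithm

We return to the tree of Section 3, where $\mathcal A(v)$ is the family of staircases. We first describe a process that computes numbers at every node. We then show that its output can be found with few queries, all chosen in advance. The parameters are
$$k=\Big\lceil\log_{7/6}\frac{16}\tau\Big\rceil,\qquad\beta_i=(6/7)^i,\qquad\rho=\frac{\delta}{2B^2N},\qquad\eta=\frac{\tau\delta}{2000H}.$$

### 5.1 Estimating a Linear Recursion

Let $F$ be given by a linear recursion. For a position $x\in I(v)$, define
$$F_x(v)=\frac{\alpha(v)}{|I(v)|}+\sum_{c\in\mathrm{ch}(v):\ x\in I(c)}\gamma(v,c)F_x(c).$$
By induction, $F(v)=\sum_{x\in I(v)}F_x(v)$. The term $F_x(v)$ involves only nodes whose blocks contain $x$.

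**Procedure 1 (Estimate a linear recursion $F$)**

1. For every block $I$, select positions $x_1,\dots,x_t\in I$ uniformly and independently.
2. For every node $v$ with block $I$, let $\hat F(v)=\frac{|I|}t\sum_{i=1}^tF_{x_i}(v)$.

Note that $\hat F=F$ on the leaves. We say that the procedure *succeeds* if $|\hat F(v)-F(v)|\le(\eta\rho/2)|I(v)|$ at every node.

**Claim 8** *For a suitable $t=(B\log n/\delta)^{O(1)}$, the following holds. If $\alpha(v)\le32|I(v)|$ at every node, then Procedure 1 fails with probability at most $1/(12(k+2))$.*

**Proof:** At most $(H+1)N$ nodes have a block containing a given position. Hence $0\le F_x(v)\le\Lambda$, where $\Lambda=32(H+1)N$. By Hoeffding's inequality and a union bound over the nodes, the failure probability is at most
$$4B^2nN\exp\big(-t\eta^2\rho^2/(2\Lambda^2)\big).$$
Each of $\Lambda$, $1/\eta$, $1/\rho$ and $k$ is bounded by a fixed polynomial in $B\log n/\delta$. ■

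An estimate of a weight need not be a weight. We correct this by setting
$$F^+(v)=(1+3\eta)^{h(v)}\hat F(v).$$

**Claim 9** *Suppose that $F$ is a weight with $F(v)\ge(\rho/2)|I(v)|$ at every node, and that Procedure 1 succeeds. Then $F^+$ is a weight and $F\le F^+\le(1+\delta/4)F$.*

**Proof:** We have $|\hat F-F|\le\eta F$, and $F^+=F$ on the leaves. Since $(1+3\eta)(1-\eta)\ge1+\eta$, every internal node satisfies
$$F^+(v)\ge(1+3\eta)^{h(v)-1}(1+\eta)F(v).$$
The right side is at least $F(v)$, and it is also at least $F^+(\mathrm{ch}(v))$. Finally, $F^+\le e^{4H\eta}F\le(1+\delta/4)F$. ■

### 5.2 A Mental Experiment: Computing at All Nodes

Each call to Procedure 1 below uses fresh samples.

**Algorithm 1 (Approximation of the distance to monotonicity)**

1. Choose the blocks and splitters as in Subsection 3.2.
2. Let $m_0=V+\rho$ on the leaves, and $m_0(v)=m_0(\mathrm{ch}(v))$ at internal nodes. Estimate $m_0$ and set $m=m_0^+$.
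3. Let $P$ be defined from $m$ as in Lemma 6. Estimate $P$ and set $w=2P^+$.
4. Let $U_0=V$ on the leaves and $U_0=m$ at internal nodes.
5. For $i=0,\dots,k-1$: let $R$ be defined by (3) from $U_i$, $w$ and $\beta_i$. Estimate $R$ and set
$$U_{i+1}(v)=U_i(v)-\beta_i\max\{0,\ \hat R(v)-w(v)/2\}+2\eta\,h(v)\,w(v).$$
6. Output $\hat\epsilon=1-U_k(v_0)/n$.

If a failed estimate makes some later quantity undefined, that quantity is set to 0.

**Lemma 10** *For every outcome of Step 1, with probability at least $11/12$,*
$$V(v_0)\le U_k(v_0)\le V(v_0)+(\tau/2)\big(\mathrm{err}(f)+\delta n\big).$$

**Proof:** There are $k+2$ calls to Procedure 1. We check that each call meets the premise of Claim 8 provided that the earlier calls succeeded, and that the conclusion holds if all calls succeed.

*Step 2.* Here $\alpha\le2$. The number $m_0(v)$ is the number of indices in $v$ plus $\rho$ times the number of leaves below $v$. Each position of $I(v)$ accounts for between 1 and $N$ of these leaves. Hence
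$$V(v)+\rho|I(v)|\le m_0(v)\le2|I(v)|,\qquad m_0(v_0)\le n+\rho NB^2n=(1+\delta/2)n.$$
By Claim 9, $m$ is a weight with $m_0(v)\le m(v)\le4|I(v)|$ and $m(v_0)\le(1+\delta)n$. Since $V(v_0)\ge\mathrm{lis}(f)$, the function $Q=m-V$ satisfies
$$Q(v)\ge\rho|I(v)|\qquad\text{and}\qquad Q(v_0)\le\mathrm{err}(f)+\delta n.\tag{6}$$

*Step 3.* Here $\alpha(v)\le m(v)\le4|I(v)|$. By Lemma 6 and (6), $P$ is a weight with $P(v)\ge(\rho/2)|I(v)|$. So Claim 9 applies, and $w$ is a weight with
$$\rho|I(v)|\le Q(v)\le w(v)\le8Q(v)\le32|I(v)|.\tag{7}$$

*Steps 4 and 5.* We show by induction that $U_i$ is a $\beta_i$-accurate majorant with respect to $w$. This holds for $i=0$, because $m$ is a weight, $U_0\le m$, and $U_0-V\le Q\le w$.

Assume it for some $i<k$. The recursion (3) has $\alpha(v)\le w(v)\le32|I(v)|$. If the call succeeds, then $|\hat R-R|\le\eta w$ by (7). Let $U'$ be the majorant that Lemma 7 produces from $U_i$. On the leaves, $U_{i+1}=U'=V$. At every node,
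$$U'(v)+(2h(v)-1)\eta w(v)\le U_{i+1}(v)\le U'(v)+(2h(v)+1)\eta w(v).$$
The children of an internal node $v$ have height $h(v)-1$. So for every $A\in\mathcal A(v)$,
$$U_{i+1}(A)\le U'(A)+(2h(v)-1)\eta w(A)\le U'(v)+(2h(v)-1)\eta w(v)\le U_{i+1}(v).$$
Thus $U_{i+1}$ is a majorant. Since $i<k$, we have $\beta_i>\tau/16$, and hence $(2H+1)\eta\le\beta_i/42$. The accuracy of $U_{i+1}$ is therefore $5\beta_i/6+\beta_i/42=\beta_{i+1}$.

Finally, $\beta_k\le\tau/16$. By (6) and (7),
$$0\le U_k(v_0)-V(v_0)\le\frac\tau{16}\cdot8Q(v_0)\le\frac\tau2\big(\mathrm{err}(f)+\delta n\big).\qquad\blacksquare$$

### 5.3 The Sublinear Algorithm

**Proof of Theorem 1:** The conclusions of Lemmas 5 and 10 hold together with probability at least $1-1/4-1/12=2/3$. In that case
$$\mathrm{lis}(f)\le U_k(v_0)\le\mathrm{lis}(f)+\tau\,\mathrm{err}(f)+\delta n,$$
which is the required bound on $\hat\epsilon$. It remains to compute $U_k(v_0)$ non-adaptively.

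For $0\le j\le k+2$, define the *$j$-record* of a block $I$ as follows. It lists the nodes with block $I$, their value intervals, and their values $V$ if they are leaves. It also lists those of the numbers $m,w,U_0,U_1,\dots$ at these nodes that are determined by the first $j$ calls to Procedure 1. The output is read from the $(k+2)$-record of the top block.

The 0-record of $I$ is determined by the values of $f$ at the splitters of the larger blocks that contain $I$. There are at most $HB$ such splitters. If $I=\{x\}$ with $x\in[n]$, then $x$ is one of them.

Consider the $(j+1)$-record of $I$, and let $x_1,\dots,x_t$ be the sample of $I$ in call $j+1$. We need the coefficients $\alpha$ and $\gamma$ only at nodes whose blocks lie inside $I$ and contain some $x_i$. The coefficients at a node are determined by the $j$-records of its block and of the sub-blocks of that block. Hence the $(j+1)$-record of $I$ is determined by the $j$-records of at most $t(H+1)(B+1)$ blocks. *The list of these blocks depends only on the coin tosses.*

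The algorithm expands these dependencies from the top block down to 0-records. It draws each sample and each splitter when it is first needed, and reuses it afterwards. It then queries all the required splitters in one batch and computes the records in order. Its output has the same distribution as that of Algorithm 1. The number of queries is at most
$$HB\,\big(t(H+1)(B+1)\big)^{k+2}=\Big(\frac{B\log n}\delta\Big)^{O(\log(1/\tau))}.$$
Since $\log B=O(\tau^{-1}\log(1/\tau))$, this is the stated bound.

As for the running time, the staircases of a node are exactly the subsets of monotone lattice paths in a grid with at most $B$ columns and $B+1$ rows. To find a best staircase, replace negative scores by 0, find a best path by dynamic programming, and drop its cells of negative score. Each record is thus computed from the preceding ones in time polynomial in $t$, $H$ and $B$. ■

**Proof of Theorem 2:** Apply Theorem 1 with both parameters equal to $\delta/2$. The additive error is at most $\delta$, and for fixed $\delta$ and large $n$ the number of queries is $(\log n)^{O(\log(1/\delta))}$. Theorem 3 gives the matching lower bound. ■

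## References

[ACCL07] N. Ailon, B. Chazelle, S. Comandur, and D. Liu. Estimating the distance to a monotone function. *Random Structures and Algorithms*, 31(3), 2007.

[AKO10] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *Proceedings of FOCS*, 2010.

[ANSS22] A. Andoni, N. Shekel Nosatzki, S. Sinha, and C. Stein. Estimating the longest increasing subsequence in nearly optimal time. In *Proceedings of FOCS*, 2022. arXiv:2112.05106.

[Aro98] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*, 45(5), 1998.

[BCLW19] O. Ben-Eliezer, C. Canonne, S. Letzter, and E. Waingarten. Finding monotone patterns in sublinear time. In *Proceedings of FOCS*, 2019.

[CG18] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

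[DG77] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39(2), 1977.

[EKK+00] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *JCSS*, 60(3), 2000.

[EKL10] J. Esparza, S. Kiefer, and M. Luttenberger. Computing the least fixed point of positive polynomial systems. *SIAM Journal on Computing*, 39(6), 2010.

[Fis04] E. Fischer. On the strength of comparisons in property testing. *Information and Computation*, 189(1), 2004.

[Ful56] D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proceedings of the AMS*, 7, 1956.

[How60] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[NV21] I. Newman and N. Varma. New sublinear algorithms and lower bounds for LIS estimation. In *Proceedings of ICALP*, 2021. arXiv:2010.05805.

[PRR04] M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *Electronic Colloquium on Computational Complexity*, Report No. 10, 2004.

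[RSSS19] A. Rubinstein, S. Seddighin, Z. Song, and X. Sun. Approximation algorithms for LCS and LIS with truly improved running times. In *Proceedings of FOCS*, 2019.

[SS17] M. Saks and C. Seshadhri. Estimating the longest increasing sequence in polylogarithmic time. *SIAM Journal on Computing*, 46(2), 2017. arXiv:1308.0626.
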